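# A COMPACTNESS PROOF OF THE LINEAR CONVERGENCE OF THE LIMITED MEMORY BFGS METHOD ON UNIFORMLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Liu and Nocedal (1989). The theorem states that the limited memory BFGS method with a Wolfe line search converges R-linearly on smooth uniformly convex problems, provided the initial matrices and their inverses are bounded. Earlier proofs estimate the trace and the determinant of the Hessian approximations, or the norms of these matrices and of their inverses. We show that none of these estimates is needed. The update is continuous, preserves positive definiteness and depends on a step only through its direction, so all the approximations lie in one compact set of positive definite matrices. Under the same assumptions, a separate short calculation gives an explicit rate that does not involve the number of variables.

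*Key words:* limited memory methods, BFGS update, global convergence, linear convergence, compactness.

*Abbreviated title:* Convergence of limited memory BFGS.

## 1. Introduction

This paper concerns the unconstrained problem

$$\min f(x), \qquad x\in\mathbf R^n, \tag{1.1}$$

where $f$ is smooth and its gradient $g$ can be computed. When $n$ is large, a common choice is the limited memory BFGS method (L-BFGS) of Nocedal (1980), which builds each Hessian approximation by applying at most $m$ BFGS updates to an initial matrix. Liu and Nocedal (1989) proved that, with a Wolfe line search, the method converges R-linearly if $f$ is uniformly convex on the starting level set and the initial matrices and their inverses are bounded. This is Theorem 7.1 of their article, and Theorem 6.1 of the report version.

The difficulty is to keep the eigenvalues of the approximations away from zero and infinity. We know of two ways in which this has been done: (i) by estimating the trace and the determinant; (ii) by estimating the norms of the matrix and of its inverse. The first technique goes back to Powell (1976) and was refined by Byrd and Nocedal (1989). It is the one used by Liu and Nocedal, and later by Mokhtari and Ribeiro (2015) and Li (2026), among others. The second gives the shortest earlier proof known to us. Norm bounds of this kind were obtained by Gower, Goldfarb and Richtárik (2016) for a block method, and by Mannel, Aggrawal and Modersitzki (2024) and Mannel (2024) in Hilbert space. Both techniques follow the effect of each update by means of inequalities specific to the BFGS formula.

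In this paper we prove the theorem without estimating the effect of an update at all. An update is determined by the old matrix, an average Hessian and the *direction* of a step. The average Hessians and the directions range over compact sets, even though the steps tend to zero. Since the update is continuous and preserves positive definiteness, $m$ updates can produce only a compact set of positive definite matrices. The eigenvalue bounds follow at once. The ingredients are all classical, but we have not seen them used in this way for limited memory methods.

The algorithm and the assumptions are stated in §2, and the theorem is proved in §3. In §4 we compare the proof with the earlier ones and show how to obtain an explicit rate.

## 2. Preliminaries

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Hessian of $f$ is $G$, the norm is Euclidean, and $\mathcal P$ is the set of symmetric positive definite $n\times n$ matrices. We treat the general form of the method analyzed by Liu and Nocedal, in which the initial matrix and the stored pairs may be chosen anew at every iteration.

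**Algorithm 2.1 (General L-BFGS method).**

(1) Select $x_0$, a matrix $B_0\in\mathcal P$, an integer $m\ge1$, and constants $0<\beta'<1/2$ and $\beta'<\beta<1$. Put $k=0$.

(2) If $g_k=0$, stop. Otherwise put $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\beta'\alpha_k\,g_k^Td_k, \tag{2.1}$$

$$g_{k+1}^Td_k\ge\beta\, g_k^Td_k. \tag{2.2}$$

(3) With $\tilde m=\min\{k+1,m\}$, select $B_k^{(0)}\in\mathcal P$ and indices $j_0<\dots<j_{\tilde m-1}$ in $\{0,\dots,k\}$. Starting from $B=B_k^{(0)}$, apply the update

$$B\;\leftarrow\;B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts} \tag{2.3}$$

with $(s,y)=(s_j,y_j)$ for $j=j_0,\dots,j_{\tilde m-1}$. Call the result $B_{k+1}$, increase $k$ by one and return to (2).

The hypotheses on $f$ are also those of Liu and Nocedal.

**Assumptions 2.1**

(1) $f$ has continuous second derivatives.

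(2) The set $D=\{x: f(x)\le f(x_0)\}$ is convex.

(3) For some constants $0<M_1\le M_2$, the eigenvalues of $G(x)$ lie in $[M_1,M_2]$ for every $x\in D$.

By Taylor's theorem,

$$f(x')\ge f(x)+g(x)^T(x'-x)+\tfrac12M_1\|x'-x\|^2,\qquad x,x'\in D. \tag{2.4}$$

Taking $x=x_0$ shows that the closed set $D$ is bounded. Hence $f$ attains its global minimum $f_*$ at some $x_*\in D$, and $g(x_*)=0$. By (2.4), $x_*$ is the only stationary point in $D$. If the algorithm stops there, we take all later iterates to be $x_*$.

We also recall that a continuously differentiable function that is bounded below admits a steplength satisfying (2.1)–(2.2) along every descent direction; see Nocedal and Wright (2006, Lemma 3.1).

## 3. Convergence Analysis

**Theorem 3.1** *Suppose that Assumptions 2.1 hold and that the sequences $\{\|B_k^{(0)}\|\}$ and $\{\|(B_k^{(0)})^{-1}\|\}$ are bounded. Then, for every $B_0\in\mathcal P$, there is a constant $0\le r<1$ such that the iterates of Algorithm 2.1 satisfy*

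$$f_k-f_*\le r^k(f_0-f_*), \tag{3.1}$$

*and $\{x_k\}$ converges R-linearly to $x_*$.*

**Proof:** *A compact set of matrices.* For $B,A\in\mathcal P$ and $s\ne0$, let

$$U(B,A,s)=B-\frac{Bss^TB}{s^TBs}+\frac{Ass^TA}{s^TAs}, \tag{3.2}$$

which is the update (2.3) with $y=As$. The map $U$ is continuous and is unchanged when $s$ is rescaled. Its values lie in $\mathcal P$, by the usual argument: with $t=s^TBz/s^TBs$,

$$z^TU(B,A,s)z=(z-ts)^TB(z-ts)+\frac{(s^TAz)^2}{s^TAs}, \tag{3.3}$$

and for $z\neq0$ the first term is positive unless $z$ is a multiple of $s$, in which case the second is positive.

By hypothesis there is an interval $[\mu,L]\supseteq[M_1,M_2]$, with $\mu>0$, that contains the eigenvalues of $B_0$ and of every $B_k^{(0)}$. Let $K_0$ be the compact set of all symmetric matrices with eigenvalues in $[\mu,L]$, let $S$ be the unit sphere, and define

$$K_{l+1}=U(K_l\times K_0\times S),\qquad K=K_0\cup\dots\cup K_m .$$

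A continuous image of a compact set is compact, so $K$ is a compact subset of $\mathcal P$. The positive function $z^TBz$ therefore attains a minimum $a>0$ and a maximum $b$ on $K\times S$. Thus

$$\text{every }B\in K\text{ has its eigenvalues in }[a,b]. \tag{3.4}$$

*Every $B_k$ lies in $K$.* We have $x_0\in D$ and $B_0\in K$. Suppose that $x_j\in D$ and $B_j\in K$ for all $j\le k$, and that $g_k\ne0$. Then $d_k$ is a descent direction, and $x_{k+1}\in D$ by (2.1). Since $D$ is convex, for $j\le k$ the average Hessian

$$\overline G_j=\int_0^1G(x_j+\tau s_j)\,d\tau$$

has its eigenvalues in $[M_1,M_2]$, and so belongs to $K_0$. As $y_j=\overline G_js_j$, the update with the pair $(s_j,y_j)$ is $B\mapsto U(B,\overline G_j,s_j/\|s_j\|)$, which maps $K_l$ into $K_{l+1}$. Since $B_k^{(0)}\in K_0$, we get $B_{k+1}\in K_{\tilde m}\subseteq K$, and the induction is complete.

*The decrease in $f$.* The rest is the standard line search argument. From (3.4) and (2.2),

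$$(1-\beta)\,a\|d_k\|^2\le(1-\beta)\,d_k^TB_kd_k=-(1-\beta)\,g_k^Td_k\le y_k^Td_k=\alpha_k\,d_k^T\overline G_kd_k\le\alpha_kM_2\|d_k\|^2,$$

so that $\alpha_k\ge(1-\beta)a/M_2$. Put $x=x_k$ and $x'=x_*$ in (2.4). The right side is at least $f_k-\|g_k\|^2/(2M_1)$, and hence $\|g_k\|^2\ge2M_1(f_k-f_*)$. Now (2.1) and (3.4) give

$$f_k-f_{k+1}\ge\beta'\alpha_k\,g_k^TB_k^{-1}g_k\ge\frac{\beta'\alpha_k}{b}\|g_k\|^2\ge2\beta'(1-\beta)\frac{aM_1}{bM_2}(f_k-f_*).$$

Therefore $f_{k+1}-f_*\le r(f_k-f_*)$, where

$$r=1-2\beta'(1-\beta)\frac{aM_1}{bM_2}\in(0,1). \tag{3.5}$$

This proves (3.1). Finally, (2.4) with $x=x_*$ and $x'=x_k$ yields $\|x_k-x_*\|^2\le2r^k(f_0-f_*)/M_1$. □

Note that $K$ is defined without reference to the iterates. The constant $r$ thus depends only on $n,m,\mu,L,M_1,M_2,\beta$ and $\beta'$, as it does in the original proof. The limit on the memory is used only to make $K$ a finite union.

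## 4. Comparison with the earlier proofs

All three proofs use the average Hessian, the preservation of positive definiteness and a line search argument. They differ in what else they need in order to control $B_k$. Let $B_+$ denote the result of one update of $B$. Both earlier proofs begin with the curvature inequalities

$$y^Ts\ge M_1\|s\|^2,\qquad y^Ts\ge\|y\|^2/M_2. \tag{4.1}$$

Liu and Nocedal then bound the trace from above. They insert this bound into the identity $\det B_+=\det B\cdot y^Ts/s^TBs$ to bound the determinant from below, and combine the two results.

The proof by norms obtains $\|B_+\|\le\|B\|+M_2$ from (2.3). For the other bound it passes to the inverse formula

$$B_+^{-1}=V^TB^{-1}V+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}.$$

It then estimates $\|V\|$ by means of (4.1), and solves the resulting recurrence for $\|B^{-1}\|$.

| | Trace and determinant | Norms | §3 |
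|---|---|---|---|
| Inequalities (4.1) | used | used | not used |
| Additional formula for the update | determinant | inverse | none |
| Quantities estimated through the $m$ updates | $\operatorname{tr}B$, $\det B$ | $\lVert B\rVert$, $\lVert B^{-1}\rVert$ | none |

Table 1. What each proof needs to control the matrices.

In §3 the only calculation with the update is (3.3). It serves to show that positive definiteness is preserved, which any proof needs for the algorithm to be well defined.

### 4.1 An Explicit Rate

Compactness gives no numerical value for $r$, and it requires a finite dimensional space. The proof by norms has neither limitation. Theorem 3.1 does not ask for a value of $r$, but one can be read from (3.3), still without determinants or the inverse formula.

**Proposition 4.1** *Under the hypotheses of Theorem 3.1, and with $\mu$ and $L$ as in its proof, the eigenvalues of every $B_k$ lie in $[\mu(M_1/M_2)^m,\;L+mM_2]$, and (3.1) holds with*

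$$r=1-2\beta'(1-\beta)\,\frac{\mu}{L+mM_2}\left(\frac{M_1}{M_2}\right)^{m+1}. \tag{4.2}$$

**Proof:** Let $A$ have its eigenvalues in $[M_1,M_2]$, and let $B$ have its eigenvalues in $[\lambda,\Lambda]$, where $0<\lambda\le M_2$. Rescale $s$ so that $s^TAs=1$, and put $p=s^TAz$ and $B_+=U(B,A,s)$. The Cauchy–Schwarz inequality gives $p^2\le z^TAz$, so by (3.2)

$$z^TB_+z\le z^TBz+p^2\le(\Lambda+M_2)\|z\|^2.$$

Since $B-(\lambda/M_2)A$ is positive semidefinite and $\lambda/M_2\le1$, (3.3) gives

$$z^TB_+z\ge\frac{\lambda}{M_2}\Big[(z-ts)^TA(z-ts)+p^2\Big]=\frac{\lambda}{M_2}\Big[z^TAz+(t-p)^2\Big]\ge\lambda\frac{M_1}{M_2}\|z\|^2. \tag{4.3}$$

Each update thus replaces $[\lambda,\Lambda]$ by $[\lambda M_1/M_2,\;\Lambda+M_2]$. Starting from $[\mu,L]$ and updating at most $m$ times, we obtain the stated interval. The derivation of (3.5) uses only that the eigenvalues of $B_k$ lie in $[a,b]$, so (4.2) follows. □

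The idea behind (4.3) is due to Fletcher (1970), who showed that an update with $y=As$ preserves bounds on the eigenvalues of $B$ relative to $A$; see also Rodomanov and Nesterov (2022, Lemma 2.1). Here it is applied with a different $A$ at each update. That the bounds can be made independent of $n$ was already known from the work on norms cited in §1.

## 5. Final Remarks

The proof in §3 uses only three properties of the rule $B_+=\Phi(B,s,y)$, on the set where $B\in\mathcal P$ and $y^Ts>0$: it is continuous, it takes values in $\mathcal P$, and $\Phi(B,cs,cy)=\Phi(B,s,y)$ for $c>0$. Theorem 3.1 therefore holds, with the same hypotheses and the same proof, when (2.3) is replaced by any such rule. One simply sets $U(B,A,s)=\Phi(B,s,As)$.

An example is the Broyden update with a fixed parameter $\phi\ge0$, which includes the DFP update. It adds to (2.3) the positive semidefinite term

$$\phi\,(s^TBs)\,vv^T,\qquad v=\frac{y}{y^Ts}-\frac{Bs}{s^TBs},$$

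and this term is continuous and unchanged when $s$ and $y$ are rescaled together. The proof is also unaffected if the stored pairs are used in any order, or if their number varies between $0$ and $m$.
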